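# Battery Size versus Lifetime in Energy Harvesting Status Updating with Steep Age Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source harvests energy according to a unit-rate Poisson process, stores it in a battery of size $B$, and sends instantaneous error-free updates. Staleness is charged through a continuous, strictly increasing, unbounded function $p$ of the Age of Information. Bacinoglu, Sun, Uysal and Mutlu showed that monotone threshold policies are optimal when $p$ is sub-exponential. We show that this remains true as long as $\int_0^\infty p(t)e^{-t}dt<\infty$. When the integral diverges, every online policy has infinite long-run average penalty, whatever the battery size.

Our main results concern the divergent case. Fix a target above the penalty of periodic updating at the harvesting rate. We determine the smallest initially full battery that keeps the expected average penalty over a horizon $T$ within this target. It is asymptotic to the number of iterations that an explicit scalar map needs to cover $T$. If $p$ grows at most exponentially, it is within an additive constant of this number. For $p(t)=(e^{\theta t}-1)/\theta$, the mean-square error of an unstable plant, the required battery is bounded for $\theta<1$, is $\log^*T+O(1)$ for $\theta=1$, and is $\log T/\log\frac{\theta}{\theta-1}+O(1)$ for $\theta>1$. For at most exponential penalties we also find the optimal cost up to $o(1)$, provided it stays bounded and $B=o(T)$. For the same penalties, a source that knows its future energy arrivals needs only a bounded battery.

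**Index Terms:** Age of information; energy harvesting; battery capacity; non-linear age penalty; threshold policy; unstable plant; lower bound.

## I. Introduction

The *Age of Information* (AoI) at a receiver is
$$\Delta(t)=t-U(t),$$
where $U(t)$ is the generation time of the freshest update received by time $t$. The damage caused by stale information is usually modeled by an increasing function $p(\Delta(t))$. For an energy harvesting source with a finite battery, Bacinoglu, Sun, Uysal and Mutlu [1] minimized the long-run average of this penalty. They showed that an optimal policy updates when the age reaches a threshold that is non-increasing in the battery level. They also showed that the penalty at the full-battery threshold equals the optimal average.

These results assume that $\int_0^\infty p(t)e^{-\alpha t}dt<\infty$ for every $\alpha>0$, which [1] introduces as a technical condition. It excludes a basic control application. If the process $dX=\frac\theta2X\,dt+dW$ with $\theta>0$ is sampled at times that do not depend on $X$, the minimum mean-square estimation error at age $t$ is
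$$p_\theta(t)=\frac{e^{\theta t}-1}{\theta}.\tag{1}$$

This paper asks how far the growth condition can be relaxed, and what a battery can still achieve once it fails. The obstacle is a *drought*, a long period without energy arrivals. A drought of length $t$ has probability $e^{-t}$. If the penalty outgrows this decay, then an empty battery has infinite expected cost, and no finite battery can serve forever.

A real sensor, however, only has to last for a finite mission. The meaningful quantity is then the battery size needed for a mission of length $T$. We determine it through matching lower and upper bounds.

### A. Contributions

All results are for Poisson arrivals, an error-free channel, and continuous, strictly increasing, unbounded penalties.

- We identify the exact range of the structural results of [1]. They hold when $\int_0^\infty p(t)e^{-t}dt<\infty$, and otherwise no online policy has a finite average penalty (Theorem 1).
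- For every penalty outside this range, we find the battery size needed for horizon $T$, including its leading constant. For penalties that grow at most exponentially, the error is an additive constant (Theorem 2).
- For the latter penalties, we find the optimal finite-horizon cost up to $o(1)$ whenever it is bounded and $B=o(T)$ (Theorem 3).
- For the penalty (1) with $\theta>1$, the longest feasible mission is asymptotic to $C\,(\theta/(\theta-1))^B$, and we identify $C$ (Corollary 2). This limit is caused by causality, since a bounded battery suffices when arrivals are known in advance (Proposition 2).

### B. Paper Organization

Section II reviews related work and Section III gives the model. Section IV states the results, Section V works out a numerical example, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

Age minimization under energy constraints, including the offline problem, was studied in [2]. For Poisson arrivals and linear penalty, Wu, Yang and Wu [3] solved the unit-battery and infinite-battery cases and bounded the loss due to a large finite battery. Arbitrary battery sizes were treated in [1] and by Arafa, Yang, Ulukus and Poor [4]. The latter expressed the optimal thresholds for linear penalty through a single parameter, and our threshold recursion follows that idea. In all these long-run problems, the battery size is unrelated to any horizon.

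Zheng, Zhou, Jiang and Niu [5] evaluated exponential penalties for fixed queueing disciplines with an energy harvesting transmitter, in the range of exponents where the average is finite. In control, it is well known that too few observations of an unstable plant make the expected error diverge [6]. Watkins, Gatsis, Nowzari and Pappas [7] gave a stability test for discrete-time systems with an energy harvesting sensor, and showed that the greedy policy decides stabilizability for scalar plants. The divergence in our Theorem 1 is an elementary instance of this phenomenon. Leong, Dey and Quevedo [8] proved that threshold policies are optimal for finite-horizon estimation with a harvesting sensor.

To our knowledge, none of this work determines how the battery must grow with the horizon when the stationary problem has infinite cost. Our lower bounds use a deterministic problem of spacing updates during one drought. It resembles the full-recharge model of [4] and the inspection problem of Barlow, Hunter and Proschan [9], and we solve it through first-order conditions as they do.

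## III. System Model

Energy units arrive at the points $Y_1<Y_2<\cdots$ of a Poisson process $H(t)$ of rate one. For a rate $\mu_H$, replace $p(t)$ by $p(t/\mu_H)$ and $T$ by $\mu_HT$. The battery holds $E(t)\in\{0,\dots,B\}$ units, where $B\ge1$, and a unit that finds it full is lost. An update uses one unit and resets the age to zero. An arrival is credited before any update made at the same instant. We call $K(t)=B-E(t)$ the *deficit*.

**Definition 1.** A policy is *online* if it updates only with a non-empty battery and its update times are stopping times of the filtration generated by $H$ and an independent random seed.

Equivalently, at time $0$ and at each arrival, the source fixes a schedule of updates and follows it until the next arrival [10, Appendix A2].

**Definition 2.** A *penalty* is a continuous, strictly increasing, unbounded function $p:[0,\infty)\to[0,\infty)$. It is *steep* if $\int_0^\infty p(t)e^{-t}dt=\infty$. It is *of exponential order* if $p(t)\le Ce^{\theta t}$ for some constants $C$ and $\theta$.

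Unlike [1], we exclude jumps and flat pieces, but we place no limit on growth. Let $\xi$ be a unit-mean exponential random variable, and define
$$P(t)=\int_0^tp(x)dx,\qquad Q(t)=\int_0^tp(x)e^{-x}dx,$$
$$F(t)=\mathbb E[p(\min\{\xi,t\})]=Q(t)+p(t)e^{-t}.$$
The function $F$ is continuous and strictly increasing. It satisfies $F(0)=p(0)$, $F(t)<p(t)$ for $t>0$, and $F(\infty)=Q(\infty)$.

Unless stated otherwise, $\Delta(0)=0$ and $E(0)=B$. The initial charge matters, because a source that starts empty pays at least $Q(T)$ over $[0,T]$ regardless of $B$. The optimal finite-horizon cost is
$$J_B(T)=\inf_{\pi\text{ online}}\frac1T\,\mathbb E\int_0^Tp(\Delta(t))dt ,$$
which is non-increasing in $B$. As in [1], $\bar p_B$ denotes the infimum over online policies of the limit superior of this average as $T\to\infty$. The battery needed to meet a target $\lambda$ is
$$B^*(T,\lambda)=\min\{B:J_B(T)\le\lambda\}.$$

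Periodic updating at the harvesting rate would cost $P(1)$. No policy with $B=o(T)$ does asymptotically better (Lemma 3), so we consider targets $\lambda>P(1)$.

## IV. Main Results

We begin with a family of thresholds that does not depend on $B$. For $\lambda>p(0)$, set
$$t_0=p^{-1}(\lambda),\qquad u_0(a)=\int_a^\infty(\lambda-p(x))^+dx .$$
For $k\ge1$, define $t_k=t_k(\lambda)$ and $u_k$ by
$$F(t_k)=\lambda+\mathbb E[u_{k-1}(\xi)],\tag{2}$$
$$u_k(a)=\mathbb E\big[(p(t_k)-p(a+\xi))^++u_{k-1}(a+\xi)\big].\tag{3}$$
If the right side of (2) is at least $F(\infty)$, then $t_k$ and all later thresholds are set to $\infty$. This never happens for a steep penalty.

**Definition 3.** The policy $\pi(\lambda)$ updates as soon as $\Delta(t)\ge t_{K(t)}(\lambda)$ and the battery is non-empty.

The sequence $t_k$ is non-decreasing (Lemma 1). Hence $\pi(\lambda)$ is a monotone threshold policy in the sense of [1], with $\tau_\ell=t_{B-\ell}$. The first result gives the exact range of the theory in [1].

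**Theorem 1.** Let $p$ be a penalty.

(a) If $p$ is not steep, let $\lambda^\circ=\sup\{\lambda:t_B(\lambda)<\infty\}$. For any initial battery level, $\pi(\lambda^\circ)$ minimizes the long-run average penalty, and $p(\tau_B)=\lambda^\circ=\bar p_B<\infty$. Moreover, $J_B(T)\le\bar p_B$ for all $T$, and $\bar p_B\to P(1)$ as $B\to\infty$.

(b) If $p$ is steep, then $J_B(T)\to\infty$ as $T\to\infty$ for every $B$. Hence $\bar p_B=\infty$.

*Proof.* See Appendix C. ∎

For steep penalties, the same policies remain useful over a limited time. Put
$$L_B(\lambda)=t_1(\lambda)+\dots+t_B(\lambda).$$

**Proposition 1.** Let $p$ be steep. If $T\le t_0(\lambda)+L_B(\lambda)$, then the expected average penalty of $\pi(\lambda)$ over $[0,T]$ is at most $\lambda$.

*Proof.* See Appendix A. ∎

To describe the best possible tradeoff for a steep penalty, define
$$\psi=F^{-1}\circ p .$$
Thus $\psi(x)$ is the timeout for which waiting until either the timeout or an energy arrival ends, on average, at penalty $p(x)$. The map $\psi$ is continuous and strictly increasing, with $\psi(0)=0$ and $\psi(x)>x$ for $x>0$. Writing $\psi^i$ for its $i$-th iterate, let
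$$g_i=\psi^i(1),\qquad S_n=g_0+\dots+g_n,\qquad n(T)=\min\{n:S_n\ge T\}.$$
Since $g_i\uparrow\infty$, we have $n(T)\to\infty$ and $n(T)=o(T)$.

**Theorem 2.** Let $p$ be steep, and let $T\to\infty$.

(a) For every $\epsilon\in(0,1)$,
$$J_B(T)\to\infty\quad\text{if }B\le(1-\epsilon)n(T),$$
$$J_B(T)\to P(1)\quad\text{if }B=\lceil(1+\epsilon)n(T)\rceil .$$
In particular, $B^*(T,\lambda)\sim n(T)$ for every $\lambda>P(1)$.

(b) If $p$ is also of exponential order, then for every $\lambda>P(1)$,
$$B^*(T,\lambda)=n(T)+O(1),$$
where the implied constant depends only on $p$ and $\lambda$.

*Proof.* See Appendix D. ∎

Part (b) says that the cost passes from arbitrarily large to nearly ideal within a bounded number of battery units. The next result gives the cost inside this window. For steep $p$, the function $L_B$ is an increasing bijection from $(p(0),\infty)$ to $(0,\infty)$. Let $\Lambda_B$ be its inverse.

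**Theorem 3.** Let $p$ be steep and of exponential order. Let $B,T\to\infty$ in such a way that $B/T\to0$ and $J_B(T)$ stays bounded. Then
$$J_B(T)=\frac1T\int_0^T\Lambda_B(R)\,dR+o(1).\tag{4}$$

*Proof.* See Appendix E. ∎

The policy that attains (4) uses approximately $\pi(\Lambda_B(R))$ when the remaining time is $R$. So the identity $p(\tau_B)=\bar p_B$ of [1] has a finite-horizon counterpart. The optimal cost is asymptotically the time average of the penalty at a full-battery threshold that decreases as the end of the mission approaches.

### A. Exponential and Faster Penalties

Let $\log^*T$ be the number of natural logarithms needed to bring $T$ to at most one.

**Corollary 1.** For a fixed target $\lambda>P(1)$ and $T\to\infty$, the required battery is as follows.

| Penalty | $B^*(T,\lambda)$ |
|---|---|
| $p_\theta$ with $0<\theta<1$ | $O(1)$ |
| $p_\theta$ with $\theta=1$ | $\log^*T+O(1)$ |
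| $p_\theta$ with $\theta>1$ | $\dfrac{\log T}{\log(\theta/(\theta-1))}+O(1)$ |
| $\exp(t^\alpha)$ with $\alpha>1$ | $(1+o(1))\dfrac{\alpha}{\alpha-1}\,T^{1-1/\alpha}$ |

**Corollary 2.** Let $p=p_\theta$ with $\theta>1$, and put $r=\theta/(\theta-1)$. For $\lambda>P(1)$, the limit $c(\lambda)=\lim_{B\to\infty}r^{-B}L_B(\lambda)$ exists in $(0,\infty)$. Define
$$\Lambda(y)=\inf\{\lambda>P(1):c(\lambda)>y\},\qquad\Phi(y)=\frac1y\int_0^y\Lambda(v)dv .$$
Then $\Phi$ is an increasing bijection from $(0,\infty)$ to $(P(1),\infty)$. If $B\to\infty$ and $T/r^B\to y\in(0,\infty)$, then $J_B(T)\to\Phi(y)$. Consequently, for $\lambda>P(1)$,
$$\sup\{T:J_B(T)\le\lambda\}\sim\Phi^{-1}(\lambda)\,r^B .$$

*Proof of both corollaries.* See Appendix F. ∎

With harvesting rate $\mu_H<\theta$, each additional battery unit therefore multiplies the lifetime by a factor that tends to $\theta/(\theta-\mu_H)$.

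### B. Known Energy Arrivals

For penalties of exponential order, the growth of $B^*$ is due entirely to not knowing when a drought will end.

**Proposition 2.** A source that always knows its next $B$ arrival times can achieve an expected average penalty over $[0,T]$ of at most
$$\Big(1+\frac{B+1}{T}\Big)\,\mathbb E\Big[P\Big(\frac{Y_{B+1}}{B+1}\Big)\Big].$$
If $p$ is of exponential order, the expectation tends to $P(1)$ as $B\to\infty$. Every target $\lambda>P(1)$ is then met, for all large $T$, by a battery size that does not depend on $T$.

*Proof.* See Appendix G. ∎

## V. Numerical Results

Consider the critical penalty $p(t)=e^t-1$, for which $F(t)=t$ and $P(1)=e-2\approx0.72$. Take $\lambda=e-1\approx1.72$. Direct integration in (2) and (3) gives
$$t_0=1,\qquad t_1=2,\qquad t_2=e^2-e-\tfrac12\approx4.17 .$$
Dropping $u_{k-1}$ from (3) gives $t_{k+1}\ge\lambda+e^{t_k}-1-t_k-t_k^2/2$. Hence $t_3>52$ and $t_4>10^{22}$. Proposition 1 then guarantees an average penalty of at most $1.72$ over the following horizons.

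| $B$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Guaranteed horizon | $3$ | $7.17$ | $59$ | $10^{22}$ |

The long-run optimum is infinite for every $B$, yet four units suffice for any practical mission. The long-run criterion can thus be a poor guide to battery sizing at the critical growth rate.

## VI. Conclusion

For continuous, strictly increasing, unbounded penalties, the threshold theory of [1] extends exactly to those that are integrable against the energy inter-arrival density. Beyond this boundary, a finite battery buys a finite lifetime, and the exchange rate is given by iterating $F^{-1}\circ p$. The lower bounds come from rare droughts, so they concern expected penalties rather than typical sample paths. Channel errors and signal-dependent sampling are not covered.

## Appendix

### A. Useful Results on the Thresholds

Write $z_k=p(t_k)$ and $\delta(z)=\mathbb E[\min\{1,p(Y_2)/z\}]$. By dominated convergence, $\delta(z)\downarrow0$ as $z\to\infty$.

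**Lemma 1.**

(a) The set of $\lambda$ with $t_k(\lambda)<\infty$ is an open interval with left end $p(0)$. On it, $t_k$ is continuous and strictly increasing, and $t_k\to0$ as $\lambda\downarrow p(0)$. For each $\lambda$ we have $t_0\le t_1\le\cdots$. If $t_k<\infty$, then $u_k$ is non-increasing and vanishes on $[t_k,\infty)$, and $u_k(0)=z_k-\lambda$ for $k\ge1$.

(b) $t_k(P(1))\le1$ for all $k$. If $\lambda>P(1)$, then $t_k(\lambda)\to\infty$.

(c) If $k\ge1$ and $t_{k+1}<\infty$, then $(1-\delta(z_k))z_k\le F(t_{k+1})\le z_k$.

*Proof.* Let $v_t(a)=\int_a^\infty(p(t)-p(x))^+dx$. Differentiation shows that $v_t$ is the only compactly supported solution of
$$v(a)=\mathbb E[(p(t)-p(a+\xi))^++v(a+\xi)].\tag{5}$$

(a) The dependence on $\lambda$ and the monotonicity of $u_k(\cdot)$ follow from (2) and (3) by induction. Since $F(t_0)<\lambda$, we have $t_1>t_0$. As $u_0=v_{t_0}$, comparing (3) with (5) gives $u_1\ge u_0$. Induction now gives $t_{k+1}\ge t_k$ and $u_{k+1}\ge u_k$, and shows that $u_k$ vanishes beyond $t_k$. Finally, $\mathbb E[(z_k-p(\xi))^+]=z_k-F(t_k)$, so $u_k(0)=z_k-\lambda$ by (2).

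(b) Evaluating (5) at $a=0$ and $t=1$ gives $P(1)+\mathbb E[v_1(\xi)]=F(1)$. For $\lambda=P(1)<p(1)$, induction therefore gives $t_k\le1$ and $u_k\le v_1$.

Next suppose $t_k\uparrow t<\infty$ for some $\lambda$. Then $u_k$ increases to a compactly supported solution of (5), which must be $v_t$. So $p(t)-\lambda=v_t(0)=tp(t)-P(t)$. By convexity of $P$, this gives $\lambda=P(t)+(1-t)p(t)\le P(1)$.

(c) We have $F(t_{k+1})=\lambda+\mathbb E[u_k(\xi)]$. This is at most $\lambda+u_k(0)=z_k$. By (3), it is at least $\mathbb E[(z_k-p(Y_2))^+]=(1-\delta(z_k))z_k$. ∎

For a function $W(a,k)$ that is continuously differentiable in $a$, let
$$\mathcal AW(a,k)=\partial_aW(a,k)+W(a,(k-1)^+)-W(a,k).$$
Under any online policy, the expected change of $W(\Delta,K)$ over a bounded time interval equals
$$\mathbb E\int\mathcal AW(\Delta,K)\,dt+\mathbb E\sum_{\text{updates}}\big[W(0,K+1)-W(\Delta,K)\big],\tag{6}$$
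where each summand is evaluated just before the update. This is the compensation formula for Poisson arrivals. All terms are integrable, because the state is bounded and at most $B+H(T)$ updates occur by time $T$.

For $k$ with $t_k<\infty$, define
$$h_\lambda(a,k)=\sum_{i=1}^ku_i(0)-u_k(a).$$
Then $h_\lambda(0,1)=0$ and $h_\lambda\ge h_\lambda(0,0)=-u_0(0)$. We claim that
$$h_\lambda(0,k+1)-h_\lambda(a,k)=u_k(a)\ge0,\tag{7}$$
$$p(a)+\mathcal Ah_\lambda(a,k)=\lambda+(p(a)-z_k)^+.\tag{8}$$
Identity (7) and the case $k=0$ of (8) are immediate. For $k\ge1$, (3) gives $-u_k'=(z_k-p)^++u_{k-1}-u_k$. Hence $\mathcal Ah_\lambda=(z_k-p)^+-u_k(0)$, and (8) follows from $u_k(0)=z_k-\lambda$.

*Proof of Proposition 1.* The deficit rises only at updates, one unit at a time. To reach deficit $B$, the policy must update at each of the deficits $0,\dots,B-1$, at ages at least $t_0,\dots,t_{B-1}$. So it cannot have an empty battery and age at least $t_B$ before time $t_0+L_B$.

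Consequently $\Delta(t)\le t_{K(t)}$ for almost every $t\le T$, and every update occurs where $u_K(\Delta)=0$. By (6)–(8),
$$\mathbb E\int_0^Tp(\Delta)dt=\lambda T+h_\lambda(0,0)-\mathbb E[h_\lambda(\Delta(T),K(T))]\le\lambda T.\qquad∎$$

For steep $p$, let $f(z)=\mathbb E[\min\{p(\xi),z\}]$, so that $F=f\circ p$. This is a concave increasing bijection of $[0,\infty)$, and $f(z)/z\to0$ as $z\to\infty$. Its inverse $G$ therefore satisfies
$$G(Mz)\ge MG(z)\ \ (M\ge1),\qquad G(z)/z\to\infty,\qquad p\circ\psi=G\circ p .$$
By Lemma 1(c), for $k\ge1$,
$$z_{k+1}\ge G\big((1-\delta(z_k))z_k\big).\tag{9}$$

**Lemma 2.** Let $p$ be steep.

(a) If $\lambda'\ge\lambda$, then $z_k(\lambda')\ge(\lambda'/\lambda)z_k(\lambda)$.

(b) If $k\ge1$, $z_k\ge Mp(x)$ and $M\prod_{l=0}^{j-1}(1-\delta(z_{k+l}))\ge1$, then $t_{k+i}\ge\psi^i(x)$ for $0\le i\le j$.

(c) If $\lambda>P(1)$, then $z_{k+1}/z_k\to\infty$. If in addition $p$ is of exponential order, then $\prod_{k\ge\kappa}(1-\delta(z_k))\to1$ as $\kappa\to\infty$.

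(d) If $p$ is of exponential order and $d\ge0$ is an integer, then for all large $\lambda$ we have $t_k(\lambda)\ge g_{k+d}$ for every $k\ge1$.

*Proof.* (a) Put $M=\lambda'/\lambda$. Raising $\lambda$ to $\lambda'$ multiplies $z_0$ and $u_0$ by at least $M$. If it multiplies $u_{k-1}$ by at least $M$, then it does the same to $z_k=G(\lambda+\mathbb E[u_{k-1}(\xi)])$, and hence to $u_k$ by (3).

(b) Let $M_i=M\prod_{l<i}(1-\delta(z_{k+l}))$, which is at least one for $i\le j$. Induction with (9) gives $z_{k+i}\ge M_i\,p(\psi^i(x))$.

(c) By Lemma 1(b) and (9), $z_{k+1}\ge G(z_k/2)$ for large $k$, which proves the first claim. Now let $p(t)\le Ce^{\theta t}$ with $\theta\ge1$, and put $\gamma=1/(2\theta)$. Then $\delta(z)\le\mathbb E[(p(Y_2)/z)^\gamma]\le4(C/z)^\gamma$, so $\sum_k\delta(z_k)<\infty$.

(d) We always have $z_k\ge\lambda$. For large $\lambda$, the same estimates give $z_{k+1}\ge2z_k$ for all $k\ge1$, and $\prod_{k\ge1}(1-\delta(z_k))\ge1/2$. Also $z_1\ge2p(g_{d+1})$. Apply (b) with $M=2$. ∎

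### B. Useful Results for the Lower Bounds

**Lemma 3.** For every online policy and every stopping time $\beta\le T$,
$$\mathbb E\int_\beta^Tp(\Delta)dt\ge P(1)\,\mathbb E[T-\beta]-p(1)(B+1).$$

*Proof.* The updates cut $[\beta,T]$ into at most $1+B+H(T)-H(\beta)$ pieces. By convexity, a piece of length $x$ costs at least $P(x)\ge p(1)x-(p(1)-P(1))$. Sum over the pieces and use $\mathbb E[H(T)-H(\beta)]=\mathbb E[T-\beta]$. ∎

Suppose the source has age zero, $m$ energy units and remaining time $R$. The least expected cost that it can incur before the next arrival is
$$D_m(R)=\min_{0=s_{-1}\le s_0\le\dots\le s_m=R}\ \sum_{i=0}^me^{-s_{i-1}}Q(s_i-s_{i-1}).\tag{10}$$
The sum equals $\int_0^Re^{-s}p(\Delta(s))ds$ for updates at $s_0,\dots,s_{m-1}$. Hence $D_m$ is non-decreasing in $R$.

**Lemma 4.** Let $0\le m\le B$ and $0\le b\le T$. Let $\beta$ be the smaller of $T$ and the first arrival time after $b$. For every online policy,
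$$\mathbb E\int_0^\beta p(\Delta(t))\mathbf 1\{E(t)\le m\}dt\ \ge\ \mathbb E\int_0^bD_m(T-t)\mathbf 1\{E(t)\le m\}dt .$$

*Proof.* Put $Y_0=0$. Let $\sigma_n$ be the first time in $[Y_n,Y_{n+1})$ at which $E\le m$, or $\infty$ if there is none. The battery level does not rise between arrivals. So the intervals $[\sigma_n,Y_{n+1})$ partition the set of times with $E\le m$. Those with $\sigma_n<b$ cover the part of this set before $b$, and their intersections with $[0,T)$ lie in $[0,\beta)$.

Condition on the past at $\sigma_n<b$. The time $Y_{n+1}-\sigma_n$ is a unit-mean exponential variable. Until $Y_{n+1}$, the source follows a fixed schedule with at most $m$ further updates, starting from a non-negative age. Its expected cost on $[\sigma_n,\min\{Y_{n+1},T\})$ is therefore at least $D_m(T-\sigma_n)$.

The expected integral of $D_m(T-t)$ over the same interval is at most $D_m(T-\sigma_n)$, since $D_m$ is non-decreasing and the mean length is at most one. Summing over $n$ proves the lemma. ∎

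**Lemma 5.** Let $p$ be steep and $x,s\ge0$. If $R\ge s+\sum_{i=0}^m\psi^i(x)$, then $D_m(R)\ge(1-e^{-s})F(x)$.

*Proof.* For $R>0$, take a minimizer in (10) and put $x_i=s_i-s_{i-1}$. Every $x_i$ is positive. Otherwise a redundant update could be moved into a positive gap, which would strictly lower the cost.

For $0\le i<m$, the derivative of the objective with respect to $s_i$ is $e^{-s_i}[p(x_i)-F(x_{i+1})]$. Hence $x_{i+1}=\psi(x_i)$. It follows that $x_0=x_0(R)$ is the unique solution of $\sum_{i=0}^m\psi^i(x_0)=R$, and that it is continuous and increasing in $R$.

Since $Q(x_i)=F(x_i)-e^{-x_i}p(x_i)$ and $p(x_i)=F(x_{i+1})$, the sum in (10) telescopes:
$$D_m(R)=F(x_0)-e^{-R}p(x_m).$$
The minimizer is unique, interior and continuous in $R$, so the envelope theorem gives $D_m'(R)=e^{-R}p(x_m)$. Thus $D_m'+D_m=F(x_0)$, and
$$D_m(R)=\int_0^Re^{y-R}F(x_0(y))\,dy .$$
By hypothesis, $x_0(y)\ge x$ for $y\ge R-s$. This gives the bound. ∎

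Lemma 4 with $m=B$ and $b=T$ gives $J_B(T)\ge\eta D_B((1-\eta)T)$ for every $\eta\in(0,1)$. Applying Lemma 5 with $x=g_j$ and $s=1$, we obtain, for steep $p$,
$$S_{B+j}+1\le(1-\eta)T\quad\Longrightarrow\quad J_B(T)\ge\frac\eta2F(g_j).\tag{11}$$

### C. The Proof of Theorem 1

Part (b) follows from (11), because $F(g_j)\to\infty$.

For (a), Lemma 1 shows that $t_B(\lambda)<\infty$ exactly for $\lambda\in(p(0),\lambda^\circ)$, where $P(1)<\lambda^\circ\le F(\infty)<\infty$. For such $\lambda$, the function $h_\lambda$ is bounded on $k\le B$. By (6)–(8), every policy has cost at least $\lambda T-O(1)$ on $[0,T]$. Hence $\bar p_B\ge\lambda^\circ$.

Let $j\in\{1,\dots,B\}$ be the first index with $t_j(\lambda^\circ)=\infty$. By continuity, $\lambda^\circ+\mathbb E[u_{j-1}(\xi)]=F(\infty)$, and $t_j(\lambda)\to\infty$ as $\lambda\uparrow\lambda^\circ$. If $j<B$, Lemma 1(c) would force $F(t_{j+1}(\lambda))\to\infty$, which is impossible. So $j=B$.

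Now take $\lambda=\lambda^\circ$. Keep $h_\lambda(a,k)$ for $k<B$, and set
$$h_\lambda(a,B)=\sum_{i=1}^{B-1}u_i(0)+w(a),\qquad w(a)=\mathbb E[p(a+\xi)-\lambda-u_{B-1}(a+\xi)].$$
The function $w$ is finite and non-decreasing, with $w(0)=0$. It satisfies $w'=w-p+\lambda+u_{B-1}$. Thus (7) holds for all $k<B$, and $p+\mathcal Ah_\lambda=\lambda$ at $k=B$.

By (6), the cost of $\pi(\lambda^\circ)$ on $[0,T]$ is at most $\lambda^\circ T+h_\lambda(0,K(0))-h_\lambda(0,0)$. This proves optimality, and it gives $J_B(T)\le\lambda^\circ$ for a full initial battery. Also $p(\tau_B)=p(t_0)=\lambda^\circ$.

Finally, let $\lambda>P(1)$. Since $F$ is bounded, Lemma 1(b) and (c) force $t_B(\lambda)=\infty$ for all large $B$. For these $B$ we have $P(1)<\bar p_B\le\lambda$. ∎

### D. The Proof of Theorem 2

Write $n=n(T)$.

*Lower bound in (a).* The averages $S_i/(i+1)$ increase with $i$, and $S_{n-1}<T$. Hence $S_i<(i+1)T/n$ for $i<n$. Fix $j$. If $B\le(1-\epsilon)n$, then $S_{B+j}+1\le(1-\epsilon/2)T$ for all large $T$. By (11), $J_B(T)\ge\epsilon F(g_j)/4$. Since $j$ is arbitrary, $J_B(T)\to\infty$.

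*Upper bound in (a).* Fix $\lambda>P(1)$ and an integer $m>1/\epsilon$. By Lemma 2(c), there is $k_0\ge1$ such that, for all $k\ge k_0$,
$$t_k\ge1,\qquad\delta(z_k)\le\tfrac12,\qquad z_{k+1}\ge2^mz_k .$$
Lemma 2(b), applied at index $k+1$ with $M=2^m$, gives $t_{k+1+i}\ge\psi^i(t_k)$ for $0\le i\le m$. So $m+1$ steps of the threshold recursion dominate $m$ steps of $\psi$. Iterating,
$$t_{k_0+l+\lceil l/m\rceil}\ge g_l\qquad(l\ge0).$$

These indices are distinct. Hence $L_B(\lambda)\ge S_n\ge T$ whenever $B\ge k_0+n+\lceil n/m\rceil$. This holds for $B=\lceil(1+\epsilon)n\rceil$ and large $T$, so Proposition 1 gives $J_B(T)\le\lambda$. Since $B=o(T)$, Lemma 3 gives $\liminf J_B(T)\ge P(1)$. Letting $\lambda\downarrow P(1)$ completes (a).

*Upper bound in (b).* By Lemma 2(c), choose $k_0\ge1$ with $z_{k_0}\ge2p(1)$ and $\prod_{k\ge k_0}(1-\delta(z_k))\ge1/2$. Lemma 2(b) gives $t_{k_0+i}\ge g_i$ for all $i$. By Proposition 1, $B^*(T,\lambda)\le n+k_0$.

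*Lower bound in (b).* We first show that $g_i$ doubles within a bounded number of steps. Let $p(t)\le Ce^{\theta t}$ and $w_i=p(g_i)$, so that $w_l=f(w_{l+1})$. Splitting according to whether $\xi\le g_i$ gives $f(z)\le w_i+ze^{-g_i}$.

For large $i$ and all $l>i$, we have $w_l\ge2w_i\ge1$. Therefore
$$w_{l+1}\ge e^{g_i}(w_l-w_i)\ge e^{g_i}w_l/2 .$$
It follows that $Ce^{\theta g_{i+1+q}}\ge w_{i+1+q}\ge(e^{g_i}/2)^q$. Taking $q=\lceil2\theta\rceil+1$ and $d=q+1$, we get $g_{i+d}\ge2g_i$ for large $i$.

Summing gives $S_{i+d}\ge2S_i-O(1)$, and hence $S_{i+2d}\ge2(S_i+1)$ for large $i$. Choose $j$ with $F(g_j)>4\lambda$. If $T$ is large and $B\le n-1-2d-j$, then
$$S_{B+j}+1\le S_{n-1}/2<T/2 .$$
By (11), $J_B(T)>\lambda$. Thus $B^*(T,\lambda)\ge n-2d-j$. ∎

### E. The Proof of Theorem 3

Since $J_B(T)$ is bounded, Theorem 2(b) gives $T\le S_{B+d}$ for a constant $d$. Lemma 2(d) then provides a constant $\bar\lambda$ such that, for large $B$,
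$$L_B(\bar\lambda)\ge S_{B+d+1}-S_{d+1}\ge T .$$
Fix $\epsilon>0$, let $\lambda_j=P(1)+j\epsilon$, and choose $N\ge3$ with $\lambda_N\ge\bar\lambda$. The constants below may depend on $p$, $\epsilon$ and $N$, but not on $B$ or $T$.

*Step 1: Cycles have finite mean.* Fix $\lambda>P(1)$, and run the thresholds $t_k(\lambda)$ with no upper limit on the deficit. This process does not depend on $B$. A *cycle* starts in the state $(\Delta,K)=(0,1)$ and ends at the next update made at deficit $0$, which returns the process to that state. Every cycle lasts at least $t_0$.

Choose $k_1\ge1$ with $t_{k_1}\ge2$. While $K\ge k_1$, the non-negative quantity $K+\min\{\Delta,2\}/2$ is unchanged by updates and has drift at most $-1/2$. So from deficit $k_1$, the mean time to reach a smaller deficit is at most $2(k_1+1)$.

From a deficit below $k_1$, at most one update occurs in the next $t_0/2$ time units. With a fixed positive probability, at least $k_1$ units arrive in that time. The deficit then reaches $0$, and the cycle ends within a further time $t_0$. Otherwise the deficit is at most $k_1$, and the trial can be repeated. Hence the cycle length has finite mean. Let $C_j$ denote this length for $\lambda=\lambda_j$.

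*Step 2: Upper bound.* For $R\le T$, let $\varphi(R)$ be the smallest $\lambda_j$, $j\ge1$, with $L_B(\lambda_j)\ge R$. By Lemma 1(b), $\Lambda_B(R)\ge P(1)$ for $R\ge B$. Therefore
$$\int_0^T\varphi(R)dR\le\int_0^T\Lambda_B(R)dR+\epsilon T+BP(1).$$

Consider the following policy. At time $\sigma=0$, and after each update made at deficit $0$ at a time $\sigma<T$, it switches to $\pi(\varphi(T-\sigma))$. Let $\lambda(t)$ be the parameter in use at time $t$.

As in Proposition 1, starting from $(0,1)$, the policy $\pi(\lambda)$ cannot require an update from an empty battery in less than $L_B(\lambda)$ time. So the policy agrees with the unlimited process of Step 1 before time $T$. Since $h_\lambda(0,1)=0$ for every $\lambda$, a switch does not change the value of $h$. Equations (6)–(8) give
$$\mathbb E\int_0^Tp(\Delta)dt\le\mathbb E\int_0^T\lambda(t)dt+O(1).$$

The step function $\varphi(T-t)$ has fewer than $N$ jumps, and $\lambda(t)$ differs from it only in cycles that contain a jump. Here the initial period, which has deterministic length $t_0$, is counted as a cycle. At most $1+T/t_0(\lambda_1)$ cycles start before $T$. For any large $M$, the expected length of the longest of them is thus at most
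$$M+\Big(1+\frac T{t_0(\lambda_1)}\Big)\max_{1\le j\le N}\mathbb E[C_j\mathbf 1\{C_j>M\}].$$
By Step 1, the maximum tends to zero as $M\to\infty$, so this expected length is $o(T)$. We conclude that
$$TJ_B(T)\le\int_0^T\Lambda_B(R)dR+\epsilon T+o(T).$$

*Step 3: A large deficit is expensive.* We claim that there are constants $\kappa\ge1$ and $s$ such that, for all $B>\kappa$ and $1\le j\le N$,
$$R\ge L_B(\lambda_{j+1})+s\quad\Longrightarrow\quad D_{B-\kappa-1}(R)\ge z_\kappa(\lambda_j).\tag{12}$$

Choose $\rho\in(0,1)$ with $\rho^2\lambda_{j+1}\ge\lambda_j$ for all $1\le j\le N$, and define $s$ by $1-e^{-s}=\rho$. By Lemma 2(c), choose $\kappa$ so large that, for all these $j$,
$$\prod_{k\ge\kappa}\big(1-\delta(z_k(\lambda_{j+1}))\big)\ge\rho,\qquad\rho z_\kappa(\lambda_{j+1})>p(0).$$
Define $x'$ by $p(x')=\rho z_\kappa(\lambda_{j+1})$, and let $x=\psi(x')$, so that $F(x)=p(x')$. Lemma 2(b) with $M=1/\rho$ gives $\psi^i(x)\le t_{\kappa+1+i}(\lambda_{j+1})$ for all $i\ge0$. Hence
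$$\sum_{i=0}^{B-\kappa-1}\psi^i(x)\le L_B(\lambda_{j+1}).$$
Lemma 5 and Lemma 2(a) now give $D_{B-\kappa-1}(R)\ge\rho^2z_\kappa(\lambda_{j+1})\ge z_\kappa(\lambda_j)$, which is (12).

*Step 4: Lower bound.* For $\lambda=\lambda_j$, define
$$W(a,k)=\begin{cases}h_\lambda(a,k),&k\le\kappa,\\ h_\lambda(0,\kappa+1),&k>\kappa.\end{cases}$$
This function is bounded uniformly in $B$, and by (7) it does not decrease at updates. For $k\le\kappa$, (8) gives $\mathcal AW\ge\lambda-p(a)$. For $k>\kappa$, we have $\mathcal AW\ge-u_\kappa(0)=\lambda-z_\kappa$. By (6), for every policy and every interval $I\subset[0,T]$,
$$\mathbb E\int_I\big[p(\Delta)\mathbf 1\{K\le\kappa\}+z_\kappa(\lambda_j)\mathbf 1\{K>\kappa\}\big]dt\ge\lambda_j|I|-O(1).\tag{13}$$

Put $b=(T-L_B(\lambda_2)-s)^+$, and let $\beta$ be as in Lemma 4. Apply that lemma with $m=B-\kappa-1$, and apply Lemma 3 on $[\beta,T]$, noting that $\mathbb E[\beta-b]\le1$. The total expected cost is at least
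$$\mathbb E\int_0^b\big[p(\Delta)\mathbf 1\{K\le\kappa\}+D_{B-\kappa-1}(T-t)\mathbf 1\{K>\kappa\}\big]dt+P(1)(T-b)-O(B).$$

Partition $[0,b)$ into the fewer than $N$ intervals
$$I_j=\{t\in[0,b):L_B(\lambda_{j+1})\le T-t-s<L_B(\lambda_{j+2})\},\qquad j\ge1 .$$
By (12) and (13), the interval $I_j$ contributes at least $\lambda_j|I_j|-O(1)$.

On $I_j$ we have $\lambda_j\ge\Lambda_B(T-t-s)-2\epsilon$. For $b\le t<T-s$ we likewise have $P(1)\ge\Lambda_B(T-t-s)-2\epsilon$. Since $\Lambda_B\le\bar\lambda$ on $(0,T]$, it follows that
$$TJ_B(T)\ge\int_0^T\Lambda_B(R)dR-2\epsilon T-O(B).$$
Together with Step 2 and $B=o(T)$, letting $\epsilon\downarrow0$ proves (4). ∎

### F. The Proofs of Corollaries 1 and 2

*Corollary 1.* The case $\theta<1$ is Theorem 1(a). The other cases follow from Theorem 2 once $n(T)$ is estimated.

For $\theta=1$, we have $\psi(x)=e^x-1$. For large $i$,
$$g_{i+1}\le e^{g_i},\qquad g_{i+1}/2\ge e^{g_i/2},\qquad g_i\le S_i\le g_{i+1}.$$
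Hence $n(T)=\log^*T+O(1)$.

For $\theta>1$, we have $F(t)=(e^{(\theta-1)t}-1)/(\theta-1)$. With $r=\theta/(\theta-1)$,
$$\psi(x)=\frac1{\theta-1}\log\Big(\frac{e^{\theta x}}r+\frac1\theta\Big),\qquad rx-\frac{\log r}{\theta-1}\le\psi(x)\le rx .$$
Since $g_i\to\infty$, this gives $g_i=\Theta(r^i)$ and $n(T)=\log T/\log r+O(1)$.

For $p(t)=\exp(t^\alpha)$, l'Hôpital's rule gives $F(t)\sim p(t)e^{-t}$. Therefore $g_{i+1}^\alpha-g_i^\alpha=g_{i+1}+o(1)$. It follows that $g_{i+1}/g_i\to1$ and $g_{i+1}^{\alpha-1}-g_i^{\alpha-1}\to(\alpha-1)/\alpha$. Summing both relations,
$$S_n\sim g_n^\alpha\sim\Big(\frac{\alpha-1}\alpha\,n\Big)^{\alpha/(\alpha-1)},$$
which gives the last row of the table. ∎

*Corollary 2.* Let $\lambda>P(1)$. Lemma 1(c) gives $t_{k+1}\le\psi(t_k)\le rt_k$ for $k\ge1$, and $t_{k+1}\ge rt_k-O(1)$ for large $k$. Since $t_k\to\infty$, the sequence $r^{-k}t_k$ decreases to a positive limit. As $r/(r-1)=\theta$,
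$$c(\lambda)=\theta\lim_{k\to\infty}r^{-k}t_k(\lambda)\in(0,\infty).$$

The function $c$ is non-decreasing, and it tends to infinity by Lemma 2(d). For each $k\ge1$ we have $c(\lambda)\le\theta r^{-k}t_k(\lambda)$, so Lemma 1(a) and (b) give $c(\lambda)\to0$ as $\lambda\downarrow P(1)$. Consequently $\Lambda$ is finite, non-decreasing and unbounded, with $\Lambda(y)>P(1)=\Lambda(0+)$ for $y>0$. Its running average $\Phi$ is therefore continuous and strictly increasing, with range $(P(1),\infty)$.

At every continuity point $v$ of $\Lambda$, we have $\Lambda_B(vr^B)\to\Lambda(v)$. If $T/r^B\to y\in(0,\infty)$, then eventually $T\le L_B(\bar\lambda)$ for a constant $\bar\lambda$. By Proposition 1, $J_B(T)$ is bounded. Theorem 3 and bounded convergence then give $J_B(T)\to\Phi(y)$.

If instead $T/r^B\to\infty$, then $n(T)-B\to\infty$, and $J_B(T)\to\infty$ by Theorem 2(b). These two facts give the asymptotics of the lifetime. ∎

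### G. The Proof of Proposition 2

Put $Y_i=0$ for $i\le0$, and send the $i$-th update at
$$Z_i=\frac{Y_{i-B}+\dots+Y_i}{B+1}.$$
For $i\ge1$ we have $Y_{i-B}\le Z_i<Y_i$. The second inequality shows that no energy is lost. The first then shows that the battery is non-empty at each update, and that only the next $B$ arrival times are needed.

The $i$-th gap equals $(Y_i-Y_{i-B-1})/(B+1)$. It is independent of $Y_{i-B-1}$ and is stochastically at most $Y_{B+1}/(B+1)$. It contributes to the cost on $[0,T]$ only if $Y_{i-B-1}\le Z_{i-1}\le T$. The expected number of indices $i\ge1$ with $Y_{i-B-1}\le T$ is $T+B+1$. This proves the bound.

Finally, $Y_{B+1}/(B+1)\to1$ almost surely, and each fixed exponential moment of this variable is bounded for large $B$. If $p$ is of exponential order, uniform integrability gives $\mathbb E[P(Y_{B+1}/(B+1))]\to P(1)$. ∎
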